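# Optimal Interpolation Between Sampling and Variational Inference Is PSPACE-Hard, Even When Both Endpoints Are Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and Variational Inference (VI) are the two ends of a family of mixture approximations. Lange et al. (2021) defined the best intermediate mixtures by trading Mutual Information against Expected KL with a weight $\lambda$, and then replaced this objective by a tractable surrogate. We determine how closely an efficient method can approach the objective itself.

Let the components be mean-field, and let the target be a Markov chain on $n$ bits of a fixed, sufficiently large order. Sampling and global VI then take polynomial time. Yet for every fixed rational $\lambda>1$ and every $\epsilon>0$, approximating the optimal value within $n^{1-\epsilon}$ nats is PSPACE-complete. Error $O(n\log\log n/\log n)$ is achievable in polynomial time, so the exponent is sharp. Unless the polynomial hierarchy collapses, near-optimal mixing distributions for these targets do not always have polynomial-size circuit descriptions. Deciding whether such a target is a mixture of its own VI optima is EXP-hard, and so unconditionally requires superpolynomial time.

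PSPACE-hardness also holds for diagonal Gaussian components, on multiscale, non-log-concave targets for which both endpoints are again easy.

## 1 Introduction

We consider the problem of approximating a distribution $p(x)$ by a mixture of simple distributions. Sampling uses point masses, which gives no bias but high variance. VI uses one best-fitting component, which gives no variance but a bias that does not go away. Hierarchical and semi-implicit VI lie in between: they draw the parameters of the component from a *mixing distribution* (Ranganath et al., 2016; Yin and Zhou, 2018).

Lange et al. (2021) organized these approximations along a Pareto front that joins sampling to VI. Each point of the front maximizes a concave function of the mixing distribution. That function contains a Mutual Information term, which they approximated using Fisher information. This gave a closed-form mixing distribution, and they proposed better approximations as future work.

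How far can this program be taken? Since the problem is concave, one might hope that its solutions are no harder to find than the two endpoints. Failing that, one might hope that a good formula or a large enough neural network could at least represent them.

We show that in the worst case both hopes fail, under standard complexity assumptions. A Markov chain can have exponentially many equally good variational approximations, each of them easy to recognize. Weighting them so that they add up to the chain can amount to an arbitrary polynomial-space computation. The difficulty comes entirely from mixing, because the target is an explicit list of small tables.

Section 2 fixes notation. Section 3 relates optimal mixtures to tilings. Section 4 gives an approximation scheme for the exact objective, and Section 5 gives the lower bounds. Section 6 discusses related work and limitations. All proofs are in Appendix A.

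## 2 Setup and Notation

A mixing distribution $\psi(\theta)$ over components $q(x;\theta)$ defines the mixture $m=\mathbb E_\psi[q]$. We write $m_T$ for the average of $T$ components drawn independently from $\psi$. The objective of Lange et al., with $p$ normalized, is
$$\mathcal L(\psi,\lambda)=\mathcal I[x;\theta]-\lambda\,\mathbb E_\psi[\mathrm{KL}(q\|p)],\qquad \mathcal L^*(\lambda)=\sup_\psi\mathcal L(\psi,\lambda).$$
Put $\beta=\lambda-1$. The identity $\mathrm{KL}(m\|p)=\mathbb E_\psi[\mathrm{KL}(q\|p)]-\mathcal I[x;\theta]$ (Jaakkola and Jordan, 1998) gives
$$\mathcal L(\psi,\lambda)=-\mathrm{KL}(m\|p)-\beta\,\mathbb E_\psi[\mathrm{KL}(q\|p)].\tag{1}$$
The term $\mathrm{KL}(m\|p)$ is the **KL bias**. The best error of classic VI is $K^*=\inf_\theta\mathrm{KL}(q\|p)$.

**The two endpoints.** At $\lambda=1$, any unbiased mixture is optimal, including sampling. As $\lambda\to\infty$, the Expected KL is driven to $K^*$, so the components become global VI optima.

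**Targets and components.** A *chain of order $w$* is a distribution
$$p(x)\propto\prod_i F_i(x_i,\dots,x_{i+w}),\qquad x\in\{0,1\}^n,$$
given by tables $F_i$ of nonnegative rationals. These are the Markov chains of order $w$ with position-dependent transitions. A *set of order $w$* is a subset of $\{0,1\}^n$ defined by listing forbidden patterns for each window of $w+1$ consecutive bits. We write $\mathrm U_A$ for the uniform distribution on $A$.

Except where Gaussians are specified, the components are mean-field: $q(x;\theta)$ is a product of Bernoulli distributions with means $\theta\in[0,1]^n$.

## 3 Conceptual Framework

### 3.1 Mixtures of Variational Optima Are Tilings

By (1), we always have $\mathcal L^*(\lambda)\le-\beta K^*$. Equality holds when $p$ is a mixture of its own VI optima. In that case one mixture is as unbiased as sampling, and each of its components is as accurate as VI.

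Now let $p=\mathrm U_\Omega$. A mean-field component has finite KL only if its support is a subcube contained in $\Omega$. Suppose the largest such subcubes have dimension two, and call them *squares*. The VI optima are then the uniform distributions on squares.

**Definition 1 (Tileable).** A *square mixture* is a mixture of distributions $\mathrm U_B$ over squares $B\subseteq\Omega$. The set $\Omega$ is *tileable* if $\mathrm U_\Omega$ is a square mixture.

### 3.2 Tilings Can Compute

Tileability is a linear program with one equation for each point of $\Omega$. Even when $\Omega$ is defined by local rules on a line, this program can express the optimal play of a game against chance.

**Proposition 1 (Hard tilings).** *There are constants $w_0$ and $\Delta$ such that any quantified Boolean formula can be converted in polynomial time into a set $\Omega$ of order $w_0$, a square in $\Omega$, and an inverse-polynomial number $\eta>0$, with the following properties.*

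1. *$\Omega$ contains no three-dimensional subcube, and each of its points has at most $\Delta$ Hamming neighbors in $\Omega$.*
2. *If the formula is true, $\Omega$ is tileable.*
3. *If it is false, every square mixture is at $\ell_1$ distance at least $\eta$ from $\mathrm U_\Omega$.*

*Moreover, deciding tileability exactly is EXP-hard for sets of order $w_0$ that contain a square and satisfy property 1.*

The points of $\Omega$ encode configurations of the verifier in an interactive proof. A tiling is then a prover strategy that keeps the uniform distribution on configurations stationary. The gap $\eta$ is large because all but logarithmically many bits of the verifier's memory are uniformly random. The computation therefore occupies an inverse-polynomial fraction of $\Omega$, and a mixture cannot afford to ignore it.

## 4 Approximating the Exact Objective

**Theorem 1 (What can be computed).** *Fix $w$ and a rational $\lambda>1$. For chains of order $w$ with mean-field components:*

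*(a) One can sample from $p$, and find a component with $\mathrm{KL}(q\|p)\le K^*+\delta$, in time polynomial in the input size and $1/\delta$.*

*(b) For $0<\delta<1/2$, one can construct and sample a mixing distribution with $\mathcal L(\psi,\lambda)\ge\mathcal L^*(\lambda)-\delta n$, and estimate $\mathcal L^*(\lambda)$ within $\delta n$, in time $(1/\delta)^{O(1/\delta)}$ times a polynomial. In particular, error $O(n\log\log n/\log n)$ takes polynomial time.*

*(c) One can compute $\mathcal L^*(\lambda)$ within one nat in polynomial space.*

The method in (b) is itself a hybrid. It treats a sparse set of separating bits by sampling, and uses optimized mixtures on the blocks between them.

## 5 Limits on Navigating the Trade-Off

### 5.1 Mean-field components

**Theorem 2 (Hardness between easy endpoints).** *Fix $w\ge w_0$ and $0<\epsilon<1$. For chains of order $w$ with mean-field components, it is PSPACE-hard to distinguish these cases:*

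- ***Yes:*** *$p$ is a mixture of its VI optima.*
- ***No:*** *every mixing distribution has $\mathrm{KL}(m\|p)+\mathbb E_\psi[\mathrm{KL}(q\|p)]-K^*\ge n^{1-\epsilon}$.*

*Consequently, for every fixed rational $\lambda>1$, approximating $\mathcal L^*(\lambda)$ within $n^{1-\epsilon}$ is PSPACE-complete. Without the promise, deciding whether the Yes case holds is EXP-hard, and so is not in P.*

The same instances are hard for the finite-$T$ criterion of Lange et al., the **KL error** $\mathbb E[\mathrm{KL}(m_T\|p)]$. This criterion does not involve $\lambda$.

**Corollary 1 (Finite mixtures).** *In the setting of Theorem 2, with $T$ given in binary, it is PSPACE-hard to distinguish these cases:*

- *Some $\psi$ has KL error at most $\log2$.*
- *Every mixture $m$ of $T$ components, with any weights, has $\mathrm{KL}(m\|p)\ge(n^{1-\epsilon}-\log2)/2$.*

Hardness of optimization leaves open whether good mixing distributions can be written down. Say that a Boolean circuit *describes* $\psi$ if it maps a bit string $\omega$ to an integer weight $W(\omega)\ge0$ and a dyadic parameter $\theta(\omega)$, and $\psi$ is the law of $\theta(\omega)$ when $\omega$ is drawn in proportion to $W$. At polynomial precision, this covers closed-form unnormalized densities, energy-based models and neural samplers.

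**Corollary 2 (No short descriptions).** *Fix $w\ge w_0$, a rational $\lambda>1$ and $0<\epsilon<1$. Suppose every chain of order $w$ has a mixing distribution over mean-field components that is within $n^{1-\epsilon}$ of $\mathcal L^*(\lambda)$ and is described by a polynomial-size circuit. Then $\mathrm{PSPACE}=\Sigma_3^p$.*

The circuit may depend arbitrarily on the target, so unlimited training time does not help.

### 5.2 Gaussian components

Lange et al. implemented their method with diagonal Gaussians. To treat this family, define a *signed log-normal chain* on $\mathbb R^n$ as follows. The signs $s_i=\mathbf 1[x_i>0]$ have law $\bar p(s)\propto e^{-\Lambda v(s)}$, where $v(s)$ counts the windows of $w_0+1$ bits that show a forbidden pattern. The variables $\log|x_i|$ are independent $\mathcal N(0,S^2)$, and are independent of $s$. The numbers $\Lambda$ and $S$ are given in binary.

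**Theorem 3 (Gaussian components).** *Fix a rational $\lambda>1$ and $0<\epsilon<1$. For signed log-normal chains with diagonal Gaussian components, approximating $\mathcal L^*(\lambda)$ within $n^{1-\epsilon}$ is PSPACE-hard. On the hard instances, polynomial time suffices to sample from $p$ with exponentially small error, and to find a component within one nat of $K^*$.*

The idea is to average $\mathcal N(a\sigma,\sigma^2)$ over a broad distribution of $\log\sigma$. The magnitude of the result carries almost no information about $a$, while its sign is a Bernoulli variable determined by $a$. Scale mixtures of Gaussians can therefore reproduce the discrete tilings.

## 6 Discussion

**Summary:** On binary Markov chains of large fixed order, the front between sampling and mean-field VI can be approached to $o(n)$ nats in polynomial time. Approaching it to $n^{1-\epsilon}$ is as hard as any polynomial-space problem. No tractable replacement for Mutual Information can be uniformly that accurate unless $\mathrm P=\mathrm{PSPACE}$.

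**Time and space complexity:** The exponential dependence on $1/\delta$ in Theorem 1(b) cannot be made polynomial unless $\mathrm P=\mathrm{PSPACE}$. Exact inference in arbitrary discrete graphical models needs only a #P oracle. Even free access to it would therefore not locate the front, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

**Related Work:** Mixtures of mean-field distributions go back to Jaakkola and Jordan (1998). Austin (2018) and Eldan (2018) prove the existence of low-information decompositions into approximately product measures.

The least Mutual Information of an unbiased mean-field mixture is the multivariate form of the common information of Wyner (1975). The closest hardness result we know is due to Bruno and Vaccaro (2026). For two variables given by a table with $N$ positive entries, they show that common information is NP-hard to approximate within $1/(8N^2)$. Since $\mathcal I=\mathbb E_\psi[\mathrm{KL}(q\|p)]$ when $m=p$, Theorem 2 gives PSPACE-hardness within $n^{1-\epsilon}$ for the $n$ bits of a Markov chain.

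Our proofs use several known ideas. The game is Shen's (1992) version of the protocol of Shamir (1992), and writing strategies as flows is standard (Manne, 1960). Interactive proofs have been connected to the space complexity of approximate linear programming by Ito (2010) and Kalai et al. (2016). Encodings of machines by local rules on a line appear in Aharonov et al. (2009) and, for reconfiguration problems, in Wrochna (2018). The upper bounds combine separators with the iteration of Blahut (1972) and Arimoto (1972). The new steps are the realization of the game as a mixture problem for a tractable target, and its transfer to Gaussians.

**Limitations and future work:** These are worst-case results, and they do not count against the practical value of the surrogate of Lange et al. The constant $w_0$ is large, and $T$ in Corollary 1 is exponentially large. The hard discrete targets contain zeros. The hard continuous targets use an exponentially large $\Lambda$ and span many scales. Theorem 1 and the corollaries are proved only for Bernoulli components. We leave open the complexity of the front for first-order chains and for log-concave targets.

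## A Proofs and Derivations

### A.1 Approximating the front

**Lemma 1 (Additivity).** *If $p=\bigotimes_b p_b$ and the components factorize over the same blocks, then $K^*$ and $\mathcal L^*(\lambda)$ are sums over the blocks.*

**Proof:** We have $\mathrm{KL}(q\|p)=\sum_b\mathrm{KL}(q_b\|p_b)$ and $\mathrm{KL}(m\|p)\ge\sum_b\mathrm{KL}(m_b\|p_b)$, with equality for product $\psi$. Apply (1). ∎

**Lemma 2 (Rounding).** *Round each $\theta_i$ to an adjacent multiple of $1/k_i$, independently and without bias. This preserves $m$ and raises Expected KL by at most $\sum_i2/k_i$.*

**Proof:** The rounded component $\hat q$ has mean $q$, so $\mathbb E\,\mathrm{KL}(\hat q\|p)=\mathrm{KL}(q\|p)+\mathbb E\,\mathrm{KL}(\hat q\|q)$. Suppose $\theta_i$ lies strictly between adjacent grid points $a<b$. By the $\chi^2$ bound, it contributes at most
$$\frac{(\theta_i-a)(b-\theta_i)}{\theta_i(1-\theta_i)}\le\frac2{k_i}$$
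to the last term. ∎

**Lemma 3 (Blahut–Arimoto).** *Let $\Theta$ be a finite set of components with finite KL. Starting from uniform $\psi_0$, set*
$$g_t(\theta)=\mathrm{KL}(q\|m_t)-\lambda\,\mathrm{KL}(q\|p),\qquad\psi_{t+1}=\psi_t\,e^{g_t-C_t},$$
*where $m_t$ is the mixture under $\psi_t$ and $C_t$ normalizes. Then $C_t\le\mathcal L(\psi_{t+1},\lambda)$, and $\max_{t<N}C_t$ is within $(\log|\Theta|)/N$ of the optimum over mixing distributions on $\Theta$.*

**Proof:** For any $\psi$ on $\Theta$,
$$\mathcal L(\psi,\lambda)+\mathrm{KL}(m\|m_t)-C_t=\mathbb E_\psi[g_t]-C_t=\mathrm{KL}(\psi\|\psi_t)-\mathrm{KL}(\psi\|\psi_{t+1}).$$
For the first claim, take $\psi=\psi_{t+1}$ and use data processing. For the second, take $\psi$ optimal and sum over $t$. ∎

**Proof of Theorem 1:** (a) Forward–backward sampling handles $p$. By Lemma 2, the grid with $k_i=\lceil4n/\delta\rceil$ contains a component within $\delta/2$ of $K^*$. The function $\mathrm{KL}(q\|p)$ is a sum of terms that each involve at most $w+1$ consecutive parameters. Dynamic programming therefore minimizes it over the grid.

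(b) Split the bits into alternating blocks of length $k\ge w$ and separators of length $w$. Apply Lemma 2 with $k_i=k$ in blocks and $k_i=1$ in separators. This lowers the optimum by at most $2\beta(w+1)n/k$, which is at most $\delta n/2$ for some $k=O(1/\delta)$.

Every component now fixes the string $s$ of separator bits. Let $\pi$ be the law of $s$ under $\psi$. The chain rule gives
$$\mathcal L(\psi,\lambda)=\mathcal H[\pi]+\mathbb E_\pi\big[\lambda\log p(s)+\mathcal L_s\big],$$
where $\mathcal L_s$ is the objective of $\psi(\cdot\mid s)$ for the target $p(\cdot\mid s)$.

The blocks are independent given $s$. By Lemma 1, the best $\mathcal L_s$ is a sum $\sum_bL_b(s)$ of block optima, each depending on at most two separators. Each block problem has at most $(k+1)^k$ components, and Lemma 3 solves it within $\delta/4$ in the stated time. The best $\pi$ is proportional to $p(s)^\lambda\exp\sum_bL_b(s)$. This is a Markov chain on the separators, so it can be normalized and sampled. Its log normalizer is the required estimate.

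(c) Use Lemma 2 with $k_i=\lceil8\beta n\rceil$. Then $\log|\Theta|$ is polynomial, so polynomially many iterations of Lemma 3 suffice. Compute each $\log\psi_t(\theta)$ recursively, recomputing earlier values when needed and evaluating sums in the log domain. One iteration multiplies a uniform error in $\log\psi_t$ by at most four. It also multiplies $\max|\log\psi_t|$ by at most four, up to an additive polynomial. Polynomially many bits per level therefore suffice, and the recursion has polynomial depth. ∎

### A.2 A game on a tape

Fix a finite alphabet $\Gamma$, some of whose letters are *head symbols*. A *tape game* has two ingredients.

- A set $\mathcal C\subseteq\Gamma^M$ of *configurations*, defined by listing the allowed pairs for each two adjacent cells. Every configuration contains exactly one head symbol.
- A set of *rules* $(j;\alpha,\alpha',\alpha'')$. The three patterns lie in $\Gamma^2$, occupy the *window* of cells $j,j+1$, and each contain a head symbol. They are interchangeable: any contents of the other cells that complete one pattern to a configuration complete all three.

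A rule together with such a completion is a *move* $z\to(z',z'')$. A player chooses a move, and a fair coin selects $z'$ or $z''$. Deterministic moves have $z'=z''$.

**Lemma 4.** *For some fixed $\Gamma$, a quantified Boolean formula can be converted in polynomial time into a tape game and an inverse-polynomial $\eta_0>0$ such that:*

*(i) If the formula is true, there are weights $f\ge0$ on the moves such that, for every $y\in\mathcal C$,*
$$\sum_{\text{moves with }z=y}f=1,\qquad\sum_{\text{moves}}f\cdot\frac{\mathbf 1[z'=y]+\mathbf 1[z''=y]}2=1.\tag{A.1}$$

*(ii) If it is false, there are $V_{\rm in},V_{\rm out}:\mathcal C\to[0,1]$ such that*
$$V_{\rm in}(z')+V_{\rm in}(z'')\le2V_{\rm out}(z)\ \text{ for every move},\qquad\sum_{z}\big(V_{\rm in}(z)-V_{\rm out}(z)\big)\ge\eta_0|\mathcal C|.\tag{A.2}$$

*The same holds for the instances of an EXP-complete language if we require only that some $\eta_0>0$ exist.*

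**Proof:** *The protocol.* We may assume that the formula is a prenex 3-CNF in which each of the $d$ variables occurs at most three times. To arrange this, replace the occurrences of each variable by innermost existential copies, tied to it by a cycle of implications.

Let $P_0$ be the usual arithmetization of the clauses. Define $P_1,\dots,P_L$ by
$$P_t(r)=\mathrm{Op}_t\big(r_i,\;P_{t-1}(r^{i\to0}),\;P_{t-1}(r^{i\to1})\big),\qquad i=i(t).$$
Here $\mathrm{Op}_t(r_i,a,b)$ is $ab$ for a universal quantifier, $a+b-ab$ for an existential one, and $(1-r_i)a+r_ib$ for linearization. We process the quantifiers from the inside out, and linearize every variable before each one. Then $L=O(d^2)$, every $P_t$ has degree at most three in each variable, and $P_L$ is the constant truth value. We work over a field $\mathbb F$ of characteristic two with $6L\le|\mathbb F|<12L$.

The verifier starts with any $r\in\mathbb F^d$ and the claim $h=1$. For $t=L,\dots,1$:

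1. The player supplies a polynomial $g$ of degree at most three.
2. The verifier checks that $h=\mathrm{Op}_t(r_i,g(0),g(1))$.
3. It overwrites $r_i$ with fresh random bits and sets $h=g(r_i)$.

Finally it checks that $h=P_0(r)$.

If the formula is true, supplying the restriction of $P_{t-1}$ to coordinate $i$ always succeeds. A false claim can pass step 2 only if $g$ differs from this restriction, and then the two agree on at most three points. So a false formula is accepted with probability at most $3L/|\mathbb F|\le1/2$.

*The machine.* Implement the verifier on one tape of polynomial length $M$. The tape has a read-only input track, a track holding the $N$ bits of $r$, and a work track that is blank outside its first $O(\log M)$ cells. It also has a constant number of markers, which the head can carry. A marker and a counter on the work track give access to any cell. One marker is a clock, advanced after each coin flip. The head also stores the parity of the number of flips, so the two together determine that number at every step.

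For the head and for each marker, label every cell as lying left of it, at it, or right of it. Constraints on adjacent cells then force each to appear exactly once. The constraints also fix the input and the blank regions. Let $\mathcal C$ consist of all strings obeying them, reachable or not. Thus $|\mathcal C|\le2^N\mathrm{poly}(M)$.

The rules are the machine's transitions, written on two adjacent cells and restricted to patterns allowed there. A transition moves objects only within its window, so its patterns are interchangeable.

A *checkpoint* is a configuration in the initial state, which is allowed only at cell 1. It is *clean* if the work track is blank and all markers are at cell 1. There are $2^N$ clean checkpoints.

From a checkpoint, the machine first makes a read-only sweep in dedicated states. If the checkpoint is not clean, the machine returns to it. Otherwise it runs the verifier. On acceptance, it resets the work track and markers in further dedicated states, and enters a clean checkpoint. On rejection it stops. Every such run is finite, whatever the choices and coin flips, so no configuration repeats before the run ends.

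Finally, add an idle move $z\to(z,z)$ at every configuration that is not a checkpoint.

*True formulas.* Start one unit of mass at each checkpoint, and play honestly, without idling, until it returns to a checkpoint. Let $f$ be the total mass using each move.

The positions overwritten by coins are fixed in advance. So from a uniformly random clean checkpoint, $r$ is uniform after any given number of flips. In particular, exactly one unit returns to each checkpoint.

A configuration on a clean run determines the number of flips made so far. It is therefore visited with probability at most $2^{-N}$, which is total mass at most one. The sweeps from unclean checkpoints are disjoint from each other and from the clean runs. So at every non-checkpoint, inflow equals outflow and both are at most one. Assigning the deficit to the idle move gives (A.1).

*False formulas.* Let $V_{\rm in}(z)$ be the best probability of reaching a checkpoint in zero or more moves. Let $V_{\rm out}(z)$ be the maximum of $(V_{\rm in}(z')+V_{\rm in}(z''))/2$ over moves from $z$. Then $V_{\rm out}\le V_{\rm in}$ everywhere. At a clean checkpoint, $V_{\rm in}=1$ and $V_{\rm out}\le1/2$. The sum in (A.2) is thus at least $2^{N-1}\ge|\mathcal C|/\mathrm{poly}(M)$.

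*EXP.* Alternating polynomial space equals EXP (Chandra et al., 1981). Replace the verifier by an alternating machine for an EXP-complete language that halts on every path. The player makes its existential choices and coins make its universal ones. Use a full-length work track, with no $r$ and no clock.

There is now one clean checkpoint. For a yes-instance, its unit of mass returns with certainty and visits each configuration at most once, which gives (A.1) as before. For a no-instance, $V_{\rm out}<1$ there, so the sum in (A.2) is positive. ∎

### A.3 From games to tilings

**Proof of Proposition 1:** We first build a set $\Omega_0$ whose tiles are edges and squares, and then turn the edges into squares.

*The bits.* Give each head symbol a tag, *in* or *out*. Cell $j$ receives:

- two *coin bits*, whose four values we identify with $c_j\in\mathbb Z_4$;
- a one-hot *block* that records the cell's symbol, its tag if any, and a copy of $c_j$;
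- two *gate bits* for each gate at $j$.

A *gate* at $j$ consists of a rule with window $j,j+1$, a shift $\rho\in\mathbb Z_4$, and a value of $c_{j+1}$. Each cell has boundedly many bits, and we order the bits cell by cell.

*The points.* For every $z\in\mathcal C$, tag, and $c\in\mathbb Z_4^M$, the set $\Omega_0$ contains a *base point* $[z,\text{tag},c]$ with all gate bits zero.

It also contains a gadget for each move $z\to(z',z'')$, each shift $\rho$, and each choice of the coins other than $c_j$. The gadget has four *wires*, indexed by $k=0,1,2,3$. Wire $k$ has $c_j=k+\rho$, and the wires start at
$$[z,\text{out},c],\qquad[z,\text{out},c],\qquad[z',\text{in},c],\qquad[z'',\text{in},c],$$
respectively. Each wire makes four single-bit steps:

1. Raise the first bit of the corresponding gate.
2. Raise its second bit.
3. Clear block $j+1$.
4. Clear block $j$.

The four endpoints differ only in $c_j$, and form the gadget's *central square*. A non-base point determines its gate, gadget, wire and step, so wires meet only at base points.

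*Locality.* Call a gate raised if either of its bits is nonzero. A string lies in $\Omega_0$ exactly when the following hold:

- Each raised gate, together with the blocks and coins in its window, matches a step of one of its wires.
- Raised gates have disjoint windows.
- All blocks outside these windows are one-hot and agree with their coins.
- After the cleared blocks are restored, adjacent symbols obey the constraints of $\mathcal C$.

The gate and $c_j$ determine how to restore a block. Each raised gate accounts for a head symbol, so at most one gate is raised. Interchangeability ensures that the rest of the string completes its rule to a move. Each condition involves boundedly many consecutive cells, so $\Omega_0$ has bounded order.

*Neighbors.* Suppose two points of $\Omega_0$ differ in exactly one bit.

- If it is a gate bit, their blocks and coins agree. They are joined by step 1 or 2 of a wire.
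- If it is a block bit, their gates and coins agree, and that block is cleared in one of them. They are joined by step 3 or 4 of a wire.
- If it is a coin bit, the block of that cell is cleared in both. The gate fixes $c_{j+1}$, so the bit belongs to $c_j$. They lie in one central square.

The Hamming graph of $\Omega_0$ therefore consists of the wires and central squares, and it has bounded degree. A cycle that uses a wire edge uses the whole wire, so its length exceeds four. Hence the central squares are the only two-dimensional subcubes. They are pairwise disjoint, so there is no three-dimensional one. Call the wire edges and central squares *tiles*.

*True formulas.* In a gadget whose move has weight $f$, give weight $f/2$ to the central square and to the first and third edges of each wire. Give weight $1-f/2$ to the second and fourth edges. The tiles through each non-base point then have total weight one.

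For a given $c_j$ and wire index $k$, exactly one shift satisfies $c_j=k+\rho$. So the total weights at $[y,\text{out},c]$ and $[y,\text{in},c]$ are the two sums in (A.1). Every point is thus covered with weight one, and $\mathrm U_{\Omega_0}$ is a mixture of uniform distributions on tiles.

*False formulas.* Define $\phi[z,\text{in},c]=V_{\rm in}(z)$ and $\phi[z,\text{out},c]=-V_{\rm out}(z)$. Extend $\phi$ by reversing its sign at each step of a wire.

Then $|\phi|\le1$, and $\phi$ sums to zero on each wire edge. On a central square it sums to $V_{\rm in}(z')+V_{\rm in}(z'')-2V_{\rm out}(z)\le0$. So $\phi$ has nonpositive mean under every mixture of uniform distributions on tiles.

The four non-base points of a wire contribute zero in total, so $\sum_{\Omega_0}\phi\ge4^M\eta_0|\mathcal C|$. Each configuration has boundedly many moves, so $|\Omega_0|\le C\,4^M|\mathcal C|$ for a constant $C$. Every such mixture is therefore at $\ell_1$ distance at least $\eta=\eta_0/C$ from $\mathrm U_{\Omega_0}$.

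*Making all tiles squares.* Replace each non-coin bit by two adjacent bits whose parity represents it. Let $\Omega$ be the preimage of $\Omega_0$. It has bounded order and bounded degree, and all fibers of the projection have equal size.

A subcube of $\Omega$ projects onto a subcube of $\Omega_0$. Its free bits therefore lie within one parity pair or within one pair of coin bits. So $\Omega$ has no three-dimensional subcube, and the uniform distribution on any square projects to the uniform distribution on a tile. Conversely, the preimage of a tile is a disjoint union of squares, and any move supplies an explicit one.

Tilings therefore lift to $\Omega$. The lower bound $\eta$ also lifts, because projection cannot increase $\ell_1$ distance. The last part of Lemma 4 gives the EXP-hardness claim in the same way. ∎

### A.4 Mean-field components

**Proof of Theorem 2:** Take $\Omega\subseteq\{0,1\}^{n_0}$ from Proposition 1, and let $p=\mathrm U_\Omega$. A component with finite KL has $\mathrm{KL}(q\|p)=\log|\Omega|-\mathcal H[q]$. So $K^*=\log(|\Omega|/4)$, and the VI optima are exactly the uniform distributions on squares. The Yes case is thus equivalent to tileability. This proves EXP-hardness, and $\mathrm P\ne\mathrm{EXP}$ by the time hierarchy theorem.

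Now let the formula be false. For every component $q$ there is a square $B(q)$ with
$$\mathrm{KL}(q\|p)-K^*\ge\tfrac16\|q-\mathrm U_{B(q)}\|_1^2.$$
If the support of $q$ is a square in $\Omega$, this follows from Pinsker's inequality. Otherwise the left side is at least $\log2>4/6$, and any square will do.

Write $b=\mathrm{KL}(m\|p)$ and $e=\mathbb E_\psi[\mathrm{KL}(q\|p)]-K^*$. Then
$$\eta\le\|p-m\|_1+\mathbb E_\psi\|q-\mathrm U_{B(q)}\|_1\le\sqrt{2b}+\sqrt{6e}\le\sqrt{8(b+e)}.$$

Concatenate $R$ independent copies of $p$, so that $n=Rn_0$. The order is unchanged, and the Yes case is preserved. For a false formula, Lemma 1 with $\lambda=2$ gives $b+e\ge R\eta^2/8$. This is at least $n^{1-\epsilon}$ once $R\ge(8n_0/\eta^2)^{1/\epsilon}$, which is polynomial.

By (1), $\mathcal L^*(\lambda)=-\beta K^*$ in the Yes case, and it is smaller by at least $\min(1,\beta)\,n^{1-\epsilon}$ in the No case. The value $K^*$ is known, because $|\Omega|$ can be computed by dynamic programming. Running the reduction with $\epsilon/2$ and large $R$ shows that approximation within $n^{1-\epsilon}$ is PSPACE-hard. Theorem 1(c) gives membership. ∎

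**Proof of Corollary 1:** Use the concatenated instances, with $T=\lceil e^{K^*}\rceil$. In the Yes case, take an unbiased mixture of VI optima. Each has $q/p=e^{K^*}$ on its support, so
$$\mathbb E[\chi^2(m_T\|p)]=(e^{K^*}-1)/T<1.$$
The bound $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality give KL error at most $\log2$.

In the No case, a mixture of $T$ components has $\mathcal I\le\log T\le K^*+\log2$. Hence $e\le b+\log2$, and so $2b+\log2\ge n^{1-\epsilon}$. ∎

**Proof of Corollary 2:** We use two standard facts about nonnegative integer weights computed by a circuit. In randomized polynomial time with an NP oracle, their sum can be approximated within a constant factor (Stockmeyer, 1983). One can also sample in proportion to them, with exponentially small error (Jerrum et al., 1986).

Given a formula, build the instance of Theorem 2 with $\epsilon/2$ and large $R$, and guess a circuit. Use the oracle to check that some weight is positive and that every component of positive weight has finite KL. Then
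$$\mathcal L(\psi,\lambda)=\mathbb E_{\theta\sim\psi,\;x\sim q}\big[-\log m(x)+\beta\,\mathcal H[q]+\lambda\log p(x)\big].$$
The integrand is polynomially bounded, and $m(x)$ is a ratio of two sums of the above kind. So we can estimate $\mathcal L(\psi,\lambda)$ within a constant, with high probability.

For a true formula, some circuit achieves at least $-\beta K^*-n^{1-\epsilon}$. For a false one, none exceeds $-\beta K^*-\min(1,\beta)\,n^{1-\epsilon/2}$. Thus $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ∎

### A.5 Gaussian components

Take $\Omega\subseteq\{0,1\}^n$ from Proposition 1, and form the signed log-normal chain with its forbidden patterns. Let $\Lambda$ be a power of two, and put $\tau=\sqrt{2\log\Lambda}$ and $S=\lceil\tau\rceil$. We take $\tau\ge n$ to be a large polynomial in $n$ and $1/\eta$, so $\Lambda$ has polynomially many bits. Implied constants depend only on $w_0$, $\Delta$ and $\lambda$.

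For $q=\prod_i\mathcal N(\mu_i,\sigma_i^2)$, put $a_i=\mu_i/\sigma_i$. The signs have a product law $\bar q$ with means $\Phi(a_i)$, where $\Phi$ is the standard normal distribution function.

For standard normal $\xi$, let $\ell(a)=\mathbb E\log|a+\xi|$. This function is even, with $\ell'(a)=e^{-a^2/2}\int_0^ae^{r^2/2}\,dr$. So it increases with $|a|$, has $\ell''(0)=1$, and satisfies $\ell(a)=\log|a|+O(a^{-2})$ at infinity. Define
$$J(a)=\sum_i\ell(a_i)+\Lambda\,\mathbb E_{\bar q}[v],\qquad J^*=2\ell(0)+(n-2)\log\tau.$$

For a square $B\subseteq\Omega$, let $a^B$ be zero on its two free coordinates and $\pm(\tau+1)$ elsewhere, with signs matching $B$. Some fixed coordinate has the wrong sign with probability at most $\zeta=n\Phi(-\tau-1)$. Therefore
$$\Lambda\,\mathbb E_{\bar q}[v]\le\Lambda n\zeta\le n^2e^{-\tau},\qquad J(a^B)\le J^*+O(n/\tau).\tag{A.3}$$

**Lemma 5 (Good Gaussians are near squares).** *There is a constant $c>0$ such that, for every $a\in\mathbb R^n$, some square $B\subseteq\Omega$ satisfies*
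$$J(a)\ge J^*+c\,\|\bar q-\mathrm U_B\|_1^2-O(n/\tau).$$

**Proof:** Taking $c\le1/4$, we may assume $J(a)\le J^*+1$. Since $\ell\ge\ell(0)$, this gives $\Lambda\,\mathbb E_{\bar q}[v]\le\tau^2$.

Let $s$ be a most likely sign pattern under $\bar q$. Suppose that flipping a set $A$ of at most three bits of $s$ gives a point outside $\Omega$. Then some forbidden window pattern has probability at least $2^{-w_0-1}\prod_{i\in A}\Phi(-|a_i|)$. Since $\Phi(-r)\ge e^{-(r+1)^2/2}/\sqrt{2\pi}$ for $r\ge0$, we get
$$\sum_{i\in A}(|a_i|+1)^2\ge\tau^2-4\log\tau-O(1),$$
and therefore
$$\|a_A\|_2\ge\tau-3.\tag{A.4}$$
Taking $A$ empty shows that $s\in\Omega$.

Call the two entries of smallest magnitude $a_1$ and $a_2$. For any other index $j$, the cube at $s$ in directions $1,2,j$ is not contained in $\Omega$. By (A.4),
$$a_1^2+a_2^2+a_j^2\ge(\tau-3)^2.\tag{A.5}$$
In particular $|a_j|\ge\tau/2$. Since $s$ has at most $\Delta$ neighbors in $\Omega$, (A.4) also gives $|a_j|\ge\tau-3$ for all but $\Delta$ indices. Thus
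$$J^*+1\ge J(a)\ge\ell(a_1)+\ell(a_2)+(n-2)\log\tau-\Delta\log2-O(n/\tau).$$
This forces $|a_1|,|a_2|=O(1)$.

Now (A.5) gives $|a_j|\ge\tau-O(1)$ for every other $j$, and (A.4) shows that the square $B$ at $s$ in directions $1,2$ lies in $\Omega$. For a constant $c'>0$, we conclude that
$$J(a)\ge J^*+c'(a_1^2+a_2^2)-O(n/\tau),\qquad\|\bar q-\mathrm U_B\|_1\le|a_1|+|a_2|+O(n/\tau).$$
These two bounds prove the lemma. ∎

**Proof of Theorem 3:** Use the coordinates $(s,y)$, where $y_i=\log|x_i|$. In these coordinates the $i$th factor of $q$ has entropy $\frac12\log(2\pi e)-\ell(a_i)$. Hence
$$\mathrm{KL}(q\|p)=J(a)+\frac{\mathbb E_q\|y\|^2}{2S^2}+C_1,\qquad C_1=\log\bar Z+n\big(\log S-\tfrac12\big),\tag{A.6}$$
where $\bar Z$ normalizes $\bar p$. Note that $|\Omega|\le\bar Z\le|\Omega|+2^ne^{-\Lambda}$.

Let $p_\lambda$ be $p$ with $S^2$ replaced by $S^2/\lambda$. Substituting (A.6) in (1) gives
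$$\mathcal L(\psi,\lambda)=L_0-\mathrm{KL}(m\|p_\lambda)-\beta\,\mathbb E_\psi[J(a)-J^*].\tag{A.7}$$
Here $L_0=-\beta(C_1+J^*)-\frac n2\log\lambda$, which can be computed to inverse-polynomial accuracy in polynomial time. Write $\bar m$ for the law of the signs under $m$.

*True formulas.* Draw $B$ from a square mixture equal to $\mathrm U_\Omega$, and set $a=a^B$. Independently, draw each $\log\sigma_i$ from $\mathcal N(0,S^2/\lambda)$.

Write $x_i=\sigma_i(a_i+\xi_i)$. Given $B$ and $\xi$, the signs are fixed, and the $y_i$ are independent Gaussians with means $\log|a_i+\xi_i|$ and variance $S^2/\lambda$. By the chain rule and convexity,
$$\mathrm{KL}(m\|p_\lambda)\le\mathrm{KL}(\bar m\|\bar p)+\frac{\lambda}{2S^2}\sum_i\mathbb E\log^2|a_i+\xi_i|=\mathrm{KL}(\bar m\|\bar p)+O(n/\tau).$$
We have $\bar m\ge(1-\zeta)\mathrm U_\Omega$, so $\mathcal H[\bar m]\ge(1-\zeta)\log|\Omega|$ by concavity. With (A.3), this gives
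$$\mathrm{KL}(\bar m\|\bar p)=\log\bar Z-\mathcal H[\bar m]+\Lambda\,\mathbb E_{\bar m}[v]=O(n/\tau).$$
By (A.3) and (A.7), $\mathcal L^*(\lambda)\ge L_0-O(n/\tau)$.

*False formulas.* For any $\psi$, choose a square $B(a)$ for each component by Lemma 5. Since $\|\bar p-\mathrm U_\Omega\|_1\le\eta/3$, Proposition 1 implies that either $\|\bar m-\bar p\|_1$ or $\mathbb E_\psi\|\bar q-\mathrm U_{B(a)}\|_1$ is at least $\eta/3$. Data processing and Pinsker's inequality give $\mathrm{KL}(m\|p_\lambda)\ge\frac12\|\bar m-\bar p\|_1^2$. So (A.7) and Lemma 5 yield
$$\mathcal L^*(\lambda)\le L_0-\gamma+O(n/\tau),\qquad\gamma=\min\big(\tfrac12,\beta c\big)\,\eta^2/9.$$

*Amplification.* Choose a polynomial $R$ with $R\gamma>2(Rn)^{1-\epsilon}+3$. Then choose $\tau$ so that all the $O(n/\tau)$ errors are at most $1/R$. The product of $R$ copies of $p$ is a signed log-normal chain in dimension $Rn$. By Lemma 1, its optimal value is at least $RL_0-1$ for a true formula, and at most $RL_0-R\gamma+1$ for a false one. An estimate within $(Rn)^{1-\epsilon}$ distinguishes the two.

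*The endpoints.* To sample, draw signs from $\mathrm U_\Omega$, which is exponentially close to $\bar p$, and draw the magnitudes independently. For VI, take the square $B$ supplied by Proposition 1, and use $a=a^B$ and $\sigma_i=1$ in each copy. By (A.3), (A.6) and Lemma 5, this component is within $O(Rn/\tau)$ of $K^*$, which is at most one for large $\tau$. ∎
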